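# Mixed-Effects Contextual Bandits Without Covering Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the regret bound of Lee, Paik, Oh, and Kim (2024) for mixed-effects contextual bandits with unknown covariance. We keep their assumptions: bounded contexts and coefficients, sub-Gaussian errors, a monotone Lipschitz reward function, and covariance estimates accurate at rate $t^{-1/2}$. For their algorithm `ME-CUCB2`, with $d$-dimensional contexts and $m$-dimensional outcomes, we recover the $\tilde O(d\sqrt{mT})$ bound with the same leading constant, the same confidence level, and the remainder $O(dmT^{1/4}\log T)$. The obstacle is that the least-squares weights depend on the errors they multiply. The original analysis handles this with covering numbers. We expand the weights in a geometric series, whose coefficients are ordinary martingales. The proof also shows that the remainder is only logarithmic in $T$ when the other parameters are fixed.

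## Introduction

A single decision often produces several correlated measurements, as when one user rates a bundle of recommended items. Lee et al. (2024) model such feedback by a linear mixed-effects model. Their algorithm `ME-CUCB2` estimates the covariance of the outcomes and uses it to weight a least-squares estimator. Their main result, Theorem 6 of their paper, says that estimating the covariance costs only a lower-order term in the regret.

The difficulty is that at round $t$ the algorithm reweights every past observation with its latest covariance estimate. The weight of an observation then depends on that observation and on later ones, so the weighted sum of errors is not a martingale. Lee et al. split the estimation error into three terms and remove the dependence by a covering argument.

In this paper, we use the fact that the covariance matrix is linear in its unknown parameters. Its inverse is therefore a geometric series in the parameter error. That error is the same for all past observations, so it factors out of the sum over time in every term of the series. The sums left behind are martingales.

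### Contributions

The following results hold under Assumptions 1–4 below, all of which are made by Lee et al.

- We bound the error of the weighted least-squares estimator in every round where the covariance accuracy has passed an explicit threshold (Theorem 1). The proof uses one standard self-normalized inequality and one geometric series.
- For covariance accuracy of order $t^{-1/2}$, we deduce Theorem 6 of Lee et al. for the unmodified algorithm. We also show that its remainder is $O(\log T)$ when the other parameters are fixed (Theorem 3).
- The proofs are self-contained apart from Ville's inequality.

## Related Works

Self-normalized inequalities obtained by the method of mixtures (de la Peña, Klass, and Lai 2004) underlie the analysis of linear bandits by Abbasi-Yadkori, Pál, and Szepesvári (2011). Flynn et al. (2023) obtain a confidence radius in which the ridge bias appears under the square root. Our Lemma 4 is this known inequality, reproved for completeness. Such inequalities cover weighted least squares when each weight is fixed before its outcome is seen (Lattimore, Crammer, and Szepesvári 2015).

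Our passage from confidence bounds to regret is also standard. It combines optimism with the elliptical potential argument, which Qin, Chen, and Zhu (2014) used for vector feedback. We count the rounds of large potential separately, as in Lattimore and Szepesvári (2020, Exercise 19.3).

In statistics, expanding a plug-in estimator around the true variance parameters is a classical route to asymptotic approximations (Kackar and Harville 1984; Rothenberg 1984). Das, Jiang, and Rao (2004) also use representations that separate the variance parameters from the data. We apply these ideas under an adaptive design, keeping the whole series and bounding its coefficients uniformly in time.

**Distinction From the Covering Argument.** The analysis of Lee et al. (2024) is the only earlier proof of the theorem that we know. A covering argument needs a net of covariance parameters, a bound on its size, and a bound on the error made by moving to the nearest net point. The series is an exact identity, so none of these steps arises.

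## Problem Setting and Assumptions

### Mixed-Effects Bandit Problem

At round $t$, arm $i\in[K]$ has contexts $X_{ti}\in\mathbb R^{m\times d}$ and $Z_{ti}\in\mathbb R^{m\times k}$, with rows $X_{tij}^\top$ and $Z_{tij}^\top$. Its outcome is
$$Y_{ti}=\mu_{ti}+Z_{ti}\gamma_{ti}+e_{ti},\qquad \mu_{ti}=X_{ti}\beta,$$
where $\beta$ is the fixed effect, $\gamma_{ti}$ is the random effect, and $e_{ti}$ is noise. The learner plays $a_t$ and observes $Y_{ta_t}$. For a reward function $f:\mathbb R^m\to\mathbb R$, define
$$\texttt{regret}(t)=\max_i f(\mu_{ti})-f(\mu_{ta_t}),\qquad R(T)=\sum_{t=1}^T\texttt{regret}(t).$$

We write $X_t,Z_t,Y_t$ for the quantities of the played arm, and $\|x\|_A=\sqrt{x^\top Ax}$. The $\sigma$-field $\mathcal H_t$ contains everything known before $Y_t$ is revealed, including the current contexts and $a_t$. We fix $\delta\in(0,1/3)$.

### Assumptions

**Assumption 1 (Boundedness).** The vectors $X_{tij}$, $Z_{tij}$ and $\beta$ have Euclidean norm at most one.

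**Assumption 2 (Sub-Gaussianity).** Given $\mathcal H_t$, the vectors $\gamma_{ti}$ and $e_{ti}$ are independent. There are $D\succ0$ and $\sigma^2>0$ such that, for all vectors $v$ of the appropriate dimension,
$$\mathbb E[\exp(v^\top\gamma_{ti})\mid\mathcal H_t]\le \exp(\tfrac12v^\top Dv),\qquad \mathbb E[\exp(v^\top e_{ti})\mid\mathcal H_t]\le \exp(\tfrac12\sigma^2\|v\|_2^2).$$

**Assumption 3 (Reward function).** The function $f$ is nondecreasing in each coordinate and $L$-Lipschitz in the Euclidean norm.

**Assumption 4 (Covariance estimates).** The learner has estimates $\widehat D_t=\widehat D_t^\top$ and $\widehat\sigma_t^2$. For a deterministic sequence $\epsilon_t$, with probability at least $1-\delta$,
$$\|\widehat D_t-D\|_{\mathrm F}\le\epsilon_t\quad\text{and}\quad|\widehat\sigma_t^2-\sigma^2|\le\epsilon_t\qquad\text{for all }t\in[T].$$

Assumption 4 is condition (7) of Lee et al., whose regret theorem takes $\epsilon_t$ to be a constant multiple of $t^{-1/2}$.

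### Weighted Least-Squares Estimator

Let $V_\tau=Z_\tau DZ_\tau^\top+\sigma^2I_m$ and $\Lambda=m\lambda_{\max}(D)+\sigma^2$, so that $\sigma^2I_m\preceq V_\tau\preceq\Lambda I_m$. The estimate of $V_\tau$ at round $t$ is $\widehat V_{\tau,t}=Z_\tau\widehat D_tZ_\tau^\top+\widehat\sigma_t^2I_m$. Set
$$B_t=I_d+\sum_{\tau\le t}X_\tau^\top V_\tau^{-1}X_\tau,\qquad \widehat B_t=I_d+\sum_{\tau\le t}X_\tau^\top\widehat V_{\tau,t}^{-1}X_\tau,\qquad \widehat\beta_t=\widehat B_t^{-1}\sum_{\tau\le t}X_\tau^\top\widehat V_{\tau,t}^{-1}Y_\tau .$$

## Algorithm

`ME-CUCB2` (Lee et al. 2024) plays at random for $c=\lceil4/\sigma^4\rceil$ rounds. At each later round it plays an arm maximizing $f(\widehat Y_{ti})$, where
$$\widehat Y_{tij}=X_{tij}^\top\widehat\beta_{t-1}+\alpha_t\|X_{tij}\|_{\widehat B_{t-1}^{-1}},\qquad \alpha_t=\sqrt{d\log\Big(\frac{mt}{\sigma^2d}+1\Big)+2\log\frac1\delta}.$$
If a poor covariance estimate leaves these scores undefined, any arm may be played.

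## Regret Analysis

### Why Does a Geometric Series Restore the Martingale Property?

Suppose that the errors $\xi_\tau$ are scalar and have weights $(1-\theta G_\tau)^{-1}$. Here $U_\tau$ and $G_\tau$ are known before $\xi_\tau$, while $\theta$ depends on all the data. If $|\theta G_\tau|<1$, then
$$\sum_{\tau\le t}\frac{U_\tau\xi_\tau}{1-\theta G_\tau}=\sum_{n\ge0}\theta^n\sum_{\tau\le t}U_\tau G_\tau^n\xi_\tau .$$
The inner sums are martingales that do not involve $\theta$. Once they are bounded, any small value of $\theta$ can be substituted, however it was chosen. In the matrix case, the powers $G_\tau^n$ become products of $n$ matrices drawn from a list of $k^2+1$.

### Estimator Error Bound

Define the deterministic quantities
$$q=k^2+1,\qquad \kappa=\sigma^{-2}+\min\{m\sigma^{-2},\operatorname{tr}D^{-1}\},\qquad \rho_t=\sqrt2\,\kappa\,\epsilon_t,$$
$$\bar\alpha_t=\sqrt{\alpha_t^2+(d+2)\log(11q)},\qquad g_t=\max\Big\{0,\ 3\rho_t\bar\alpha_t-\frac1{8\bar\alpha_t}\Big\}.$$
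The number $\rho_t$ will bound the relative error of $\widehat V_{\tau,t}$. The algorithm uses none of these quantities.

**Theorem 1 (Estimation error bound).** *Under Assumptions 1, 2 and 4, the following holds with probability at least $1-3\delta$. For every $t\in[T]$ with $\rho_t\le1/4$, the estimator $\widehat\beta_t$ is well defined, $\widehat B_t\succeq I_d$, $\widehat B_t\succeq B_t/(1+\rho_t)$, and*
$$\|\widehat\beta_t-\beta\|_{\widehat B_t}\le\alpha_t+g_t,\qquad \|\widehat\beta_t-\beta\|_{B_t}\le\alpha_t+4\rho_t\bar\alpha_t.$$

The second bound has the form $\alpha_t(1+R_t)$ of Theorem 4 of Lee et al. Since $\kappa\le2m/\sigma^2$ and $\bar\alpha_t/\alpha_t\to1$, it gives $R_t=O(m\epsilon_t)$ as $t\to\infty$, where they state $O(m\sqrt d\,\epsilon_t)$. Theorem 1 says nothing about the early rounds with $\rho_t>1/4$. The regret bounds below do include those rounds.

### Regret Bound of `ME-CUCB2`

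**Proposition 2.** *Under Assumptions 1–4, on the event of Theorem 1, every round $c<t\le T$ satisfies*
$$\texttt{regret}(t)\le2L\alpha_t\sqrt{\tfrac54\operatorname{tr}(X_tB_{t-1}^{-1}X_t^\top)}+2L\sqrt m\,g_{t-1}.$$

Summing over the rounds gives the main theorem. Write $\ell_T=d\log(\frac{mT}{\Lambda d}+1)$.

**Theorem 3 (Regret bound with estimated covariance).** *Under Assumptions 1–4, with probability at least $1-3\delta$, the regret of `ME-CUCB2` satisfies*
$$R(T)\le2\sqrt2\,Ld\sqrt{\Lambda T}\sqrt{\log\frac{\frac{mT}{\sigma^2d}+1}{\delta^{2/d}}}\sqrt{\log\Big(\frac{mT}{\Lambda d}+1\Big)}+Q_T,$$
*where $Q_T=2L\sqrt m\,\big(c+\frac32\ell_T+\sum_{t\le T}g_t\big)$. If $\epsilon_t=\epsilon_1t^{-1/2}$ for a constant $\epsilon_1$, then:*

*(a) $Q_T\le C\,dmT^{1/4}\log T$ for all $d,m\ge1$ and $T\ge2$, where $C$ depends only on $L$, $\sigma^2$, $\delta$, $\epsilon_1$ and the matrix $D$ (including its size $k$).*

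*(b) $Q_T\le3Ld\sqrt m\log T+C'$, where $C'$ depends on the other parameters but not on $T$.*

With part (a), this is Theorem 6 of Lee et al. Part (b) shows that, for any fixed parameters, the remainder is negligible compared with $dmT^{1/4}\log T$ as $T\to\infty$.

## Conclusion

The regret bound for `ME-CUCB2` follows from the usual tools for linear bandits once the estimated weights are expanded around the true ones. The covariance estimate enters only through scalar coefficients, so its dependence on the data does no harm. As in the original theorem, its accuracy is an assumption.

## Appendix: Proofs

Let $U_\tau=V_\tau^{-1/2}X_\tau$ and $\xi_\tau=V_\tau^{-1/2}(Y_\tau-X_\tau\beta)$. Then $U_\tau$ is $\mathcal H_\tau$-measurable, $\xi_\tau$ is $\mathcal H_{\tau+1}$-measurable, and Assumption 2 gives
$$\mathbb E[\exp(v^\top\xi_\tau)\mid\mathcal H_\tau]\le\exp(\tfrac12\|v\|_2^2)\qquad(v\in\mathbb R^m).\tag{1}$$
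The matrix $B_t=I_d+\sum_{\tau\le t}U_\tau^\top U_\tau$ has trace at most $d+mt/\sigma^2$. By the arithmetic–geometric mean inequality,
$$\log\det B_t+2\log(1/\delta)\le\alpha_t^2.\tag{2}$$

### The Self-Normalized Inequality

Ville's inequality (Ville 1939) states that a nonnegative supermartingale with deterministic initial value $M_0>0$ satisfies $\mathbb P(\sup_tM_t\ge M_0/p)\le p$ for every $p\in(0,1)$.

**Lemma 4.** *Let $A_\tau\in\mathbb R^{m\times d}$ be $\mathcal H_\tau$-measurable, and fix $b\in\mathbb R^d$, $\lambda>0$ and $p\in(0,1)$. Put $S_t=b+\sum_{\tau\le t}A_\tau^\top\xi_\tau$ and $H_t=\lambda I_d+\sum_{\tau\le t}A_\tau^\top A_\tau$. With probability at least $1-p$, for all $t$,*
$$\|S_t\|_{H_t^{-1}}^2\le\log\det(H_t/\lambda)+\|b\|_2^2/\lambda+2\log(1/p).$$

*Proof.* By (1), for each $x\in\mathbb R^d$ the process $\exp(x^\top S_t-\frac12\|x\|_{H_t}^2)$ is a supermartingale for $(\mathcal H_{t+1})_{t\ge0}$. By Tonelli's theorem, so is its Lebesgue integral over $x$,
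$$M_t=(2\pi)^{d/2}(\det H_t)^{-1/2}\exp\big(\tfrac12\|S_t\|_{H_t^{-1}}^2\big).$$
Apply Ville's inequality and take logarithms in $M_t\le M_0/p$. ∎

### Proof of Theorem 1

**Step 1: The martingales.** Let $z_{\tau1},\dots,z_{\tau k}$ be the columns of $V_\tau^{-1/2}Z_\tau$. For each of the $q$ letters $\nu\in\{0\}\cup[k]^2$, define an $\mathcal H_\tau$-measurable matrix $G_{\tau,\nu}$ by
$$G_{\tau,0}=\kappa^{-1}V_\tau^{-1},\qquad G_{\tau,(r,s)}=\kappa^{-1}z_{\tau r}z_{\tau s}^\top .$$
The number $\zeta=\sum_r\|z_{\tau r}\|_2^2=\operatorname{tr}(Z_\tau^\top V_\tau^{-1}Z_\tau)$ is at most $m/\sigma^2$. It is also at most $\operatorname{tr}D^{-1}$, because $V_\tau^{-1/2}Z_\tau D^{1/2}$ has operator norm at most one and hence $Z_\tau^\top V_\tau^{-1}Z_\tau\preceq D^{-1}$. Therefore
$$\sum_\nu G_{\tau,\nu}G_{\tau,\nu}^\top=\kappa^{-2}\Big(V_\tau^{-2}+\zeta\sum_rz_{\tau r}z_{\tau r}^\top\Big)\preceq\frac{\sigma^{-4}+\zeta^2}{\kappa^2}I_m\preceq I_m.\tag{3}$$

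For a word $w=\nu_1\cdots\nu_n$ of length $|w|=n\ge1$, put $G_{\tau,w}=G_{\tau,\nu_1}\cdots G_{\tau,\nu_n}$ and
$$S_{t,w}=\sum_{\tau\le t}U_\tau^\top G_{\tau,w}\xi_\tau,\qquad H_{t,w}=q^{-n}I_d+\sum_{\tau\le t}U_\tau^\top G_{\tau,w}G_{\tau,w}^\top U_\tau .$$
Also put $S_{t,\varnothing}=-\beta+\sum_{\tau\le t}U_\tau^\top\xi_\tau$. Applying (3) $n$ times gives $\sum_{|w|=n}G_{\tau,w}G_{\tau,w}^\top\preceq I_m$. There are $q^n$ words of length $n$, so
$$\sum_{|w|=n}H_{t,w}\preceq B_t.\tag{4}$$

Apply Lemma 4 with $(A_\tau,b,\lambda,p)=(U_\tau,-\beta,1,1.9\delta)$. By (2) and $2\log1.9>5/4$,
$$\|S_{t,\varnothing}\|_{B_t^{-1}}\le\sqrt{\alpha_t^2-\tfrac14}\le\alpha_t-\frac1{8\bar\alpha_t}.\tag{5}$$
For each word of length $n\ge1$, apply it with $(A_\tau,b,\lambda,p)=(G_{\tau,w}^\top U_\tau,0,q^{-n},(11q)^{-n}\delta)$. By (2) and $H_{t,w}\preceq B_t$,
$$\|S_{t,w}\|_{H_{t,w}^{-1}}^2\le\alpha_t^2+nd\log q+2n\log(11q)\le n\bar\alpha_t^2.\tag{6}$$

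The failure probabilities add up to $1.9\delta+\sum_{n\ge1}11^{-n}\delta=2\delta$. Thus, with probability at least $1-3\delta$, the event of Assumption 4 holds together with (5) and (6) for all $t$ and $w$. The rest of the proof is deterministic on this event.

**Step 2: The series.** Fix $t\le T$ with $\rho:=\rho_t\le1/4$. Define $\theta\in\mathbb R^q$ by $\theta_0=\kappa(\sigma^2-\widehat\sigma_t^2)$ and $\theta_{(r,s)}=\kappa(D-\widehat D_t)_{rs}$. Then $\|\theta\|_2\le\rho$, and
$$V_\tau^{-1/2}\widehat V_{\tau,t}V_\tau^{-1/2}=I_m-E_\tau,\qquad\text{where } E_\tau=\sum_\nu\theta_\nu G_{\tau,\nu}.$$
The matrix $E_\tau$ is symmetric. By Cauchy–Schwarz and (3),
$$\|E_\tau v\|_2\le\sum_\nu|\theta_\nu|\,\|G_{\tau,\nu}^\top v\|_2\le\rho\|v\|_2 .$$
Hence $0\prec\widehat V_{\tau,t}\preceq(1+\rho)V_\tau$, which gives $\widehat B_t\succeq I_d$ and $\widehat B_t\succeq B_t/(1+\rho)$.

Write $\theta_w=\theta_{\nu_1}\cdots\theta_{\nu_n}$, so that $E_\tau^n=\sum_{|w|=n}\theta_wG_{\tau,w}$. Since $\theta$ does not depend on $\tau$, the convergent series $(I_m-E_\tau)^{-1}=\sum_{n\ge0}E_\tau^n$ yields
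$$\widehat B_t(\widehat\beta_t-\beta)=-\beta+\sum_{\tau\le t}U_\tau^\top(I_m-E_\tau)^{-1}\xi_\tau=S_{t,\varnothing}+\sum_{n\ge1}\sum_{|w|=n}\theta_wS_{t,w}.\tag{7}$$

**Step 3: Summation.** We have $\sum_{|w|=n}\theta_w^2=\|\theta\|_2^{2n}\le\rho^{2n}$. For any $x\in\mathbb R^d$, inequality (6), followed by Cauchy–Schwarz and (4), gives
$$\Big|x^\top\sum_{|w|=n}\theta_wS_{t,w}\Big|\le\sqrt n\,\bar\alpha_t\sum_{|w|=n}|\theta_w|\,\|x\|_{H_{t,w}}\le\sqrt n\,\bar\alpha_t\,\rho^n\|x\|_{B_t}.$$
So the $n$th term of the series in (7) has $B_t^{-1}$-norm at most $\sqrt n\,\rho^n\bar\alpha_t$. Since $\sum_{n\ge1}\sqrt n\,\rho^n\le\rho/(1-\rho)^2\le2\rho$, we obtain from (5) that
$$N:=\|\widehat B_t(\widehat\beta_t-\beta)\|_{B_t^{-1}}\le\alpha_t-\frac1{8\bar\alpha_t}+2\rho\bar\alpha_t .$$
In particular $N\le2\bar\alpha_t$. Using $B_t\preceq(1+\rho)\widehat B_t$ once and then a second time,
$$\|\widehat\beta_t-\beta\|_{\widehat B_t}\le\sqrt{1+\rho}\,N\le N+\rho\bar\alpha_t\le\alpha_t+g_t,$$
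$$\|\widehat\beta_t-\beta\|_{B_t}\le(1+\rho)N\le\alpha_t+4\rho\bar\alpha_t.\qquad∎$$

### Proof of Proposition 2

The entries of each $\mu_{ti}$ lie in $[-1,1]$, so every round satisfies
$$\texttt{regret}(t)\le2L\sqrt m.\tag{8}$$
If $\rho_{t-1}>1/4$, then $g_{t-1}>1$, because $\bar\alpha_{t-1}^2\ge3\log22>9$. In this case (8) proves the claim.

Otherwise Theorem 1 applies at time $t-1$. Since $\widehat B_{t-1}\succeq I_d$ and $\alpha_{t-1}\le\alpha_t$, every $x$ with $\|x\|_2\le1$ satisfies
$$|x^\top(\widehat\beta_{t-1}-\beta)|\le\alpha_t\|x\|_{\widehat B_{t-1}^{-1}}+g_{t-1}.$$
Let $v\in\mathbb R^m$ have entries $\|X_{ta_tj}\|_{\widehat B_{t-1}^{-1}}$. Then, coordinatewise and for every arm $i$,
$$\mu_{ti}\le\widehat Y_{ti}+g_{t-1}\mathbf 1_m,\qquad \widehat Y_{ta_t}\le\mu_{ta_t}+2\alpha_tv+g_{t-1}\mathbf 1_m.$$
By Assumption 3 and $f(\widehat Y_{ti})\le f(\widehat Y_{ta_t})$,
$$f(\mu_{ti})\le f(\widehat Y_{ta_t})+L\sqrt m\,g_{t-1}\le f(\mu_{ta_t})+2L\alpha_t\|v\|_2+2L\sqrt m\,g_{t-1}.$$
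Finally, $\|v\|_2^2=\operatorname{tr}(X_t\widehat B_{t-1}^{-1}X_t^\top)\le\frac54\operatorname{tr}(X_tB_{t-1}^{-1}X_t^\top)$. ∎

### Proof of Theorem 3

Work on the event of Theorem 1. Define
$$W_t=I_d+\Lambda^{-1}\sum_{\tau\le t}X_\tau^\top X_\tau\preceq B_t,\qquad u_t=\Lambda^{-1}\operatorname{tr}(X_tW_{t-1}^{-1}X_t^\top).$$
Then $\det W_t/\det W_{t-1}=\det(I_m+\Lambda^{-1}X_tW_{t-1}^{-1}X_t^\top)\ge1+u_t$. Also $\operatorname{tr}W_T\le d+mT/\Lambda$, and $\min\{u,1\}\le\frac32\log(1+u)$ for $u\ge0$. It follows that
$$\sum_{t\le T}\min\{u_t,1\}\le\tfrac32\log\det W_T\le\tfrac32\ell_T.$$

In particular, at most $c+\frac32\ell_T$ rounds have $t\le c$ or $u_t>1$. We use (8) for those rounds and Proposition 2 for the others. By Cauchy–Schwarz,
$$R(T)\le2L\alpha_T\sum_{t\le T}\sqrt{\tfrac54\Lambda\min\{u_t,1\}}+Q_T\le2L\alpha_T\sqrt{\tfrac{15}8\Lambda T\ell_T}+Q_T.$$
Replacing $15/8$ by $2$ and substituting the definitions of $\alpha_T$ and $\ell_T$ gives the stated bound.

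Now suppose that $\epsilon_t=\epsilon_1t^{-1/2}$, so that $\rho_t=\rho_1t^{-1/2}$.

*(a)* For $x\ge0$ and $y>0$ we have $\max\{0,x-y\}\le x\sqrt{x/y}$. Hence $g_t\le15\rho_t^{3/2}\bar\alpha_t^2$, and
$$\sum_{t\le T}g_t\le60\,\rho_1^{3/2}\,\bar\alpha_T^2\,T^{1/4}.$$
Here $\rho_1\le\sqrt2(\sigma^{-2}+\operatorname{tr}D^{-1})\epsilon_1$. For $T\ge2$ we have $\ell_T\le\bar\alpha_T^2\le C_0\,d\log(mT)$, where $C_0$ depends only on $\sigma^2$, $\delta$ and $k$. Since $\sqrt m\log(mT)\le3m\log T$, part (a) follows.

*(b)* We have $g_t=0$ whenever $24\rho_t\bar\alpha_t^2\le1$. This holds for all large $t$, because $\bar\alpha_t^2$ grows logarithmically. Thus $\sum_{t\ge1}g_t$ is finite and does not depend on $T$. Together with $\ell_T\le d\log T+d\log(\frac m{\Lambda d}+1)$, this proves part (b). ∎
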